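# Sharp Subproblem Tolerances for the Dual² Approach to Decentralized Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the subproblems of iD2A, the dual² method of Li and Lau, must be solved. The setting is that of their general convergence theorem: strongly convex private costs, a public closed convex coupling function, Slater's condition, a smooth dual² objective, and momentum $k/(k+3)$. That theorem asks for multiplier errors $\varepsilon_k=O(k^{-2-\delta})$. We prove that, given vanishing primal subproblem errors, a positive nonincreasing tolerance sequence guarantees convergence on every instance if and only if
$$\liminf_{k\to\infty}\frac{\varepsilon_k}{k}\sum_{i\le k}i\varepsilon_i=0 .$$
Thus $o(k^{-1/2})$ suffices, while $ck^{-1/2}$ fails for every $c>0$. For $\varepsilon_k=O(k^{-a})$ with $a>1/2$ and sufficiently accurate primal solves, the optimal worst-case exponent of the squared primal error is $\min\{2,\max\{2a-2,\,2a/3\}\}$. If the tolerance instead bounds the square root of the subproblem's objective gap, every vanishing sequence suffices, and the optimal exponent is $\min\{2,\max\{2a-1,\,a\}\}$. The lower bounds use worst-case errors on two-agent instances in $\mathbb R^3$.

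**Index Terms:** Decentralized optimization, coupled constraints, inexact acceleration, error accumulation, lower bounds.

## I. Introduction

Consider $n$ agents on a connected undirected network who jointly solve
$$\min_{x_1,\dots,x_n}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big). \tag{P1}$$
Only agent $i$ knows $f_i$, $g_i$ and $A_i\in\mathbb R^{p\times d_i}$, whereas everyone knows $h$. Li and Lau [1] dualize (P1) twice, obtain a smooth convex function $F_\rho$, and minimize it by Nesterov's method. In the resulting algorithms, iD2A and MiD2A, each gradient comes from a saddle-point subproblem solved to a tolerance $\varepsilon_k$.

For general $h$, their Theorem 1 gives convergence of the primal iterates when $\varepsilon_k=O(k^{-2-\delta})$, without a primal rate. The tolerance governs the work in the inner loop, so we ask how far it can be relaxed and which rates remain. Table I gives the answer for power laws.

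**Table I.** Exponent $r$ of the rate $k^{-r}$ when $\varepsilon_k=O(k^{-a})$. Earlier exponents concern function values. Ours also hold for $\|\mathbf x^k-\mathbf x^*\|^2$. Logarithmic factors at two endpoints are omitted.

| Stopping rule | Range | Earlier exponent | Optimal exponent |
|---|---|---|---|
| (R1), the rule of [1] | $0<a\le 1/2$ | none | **convergence can fail** |
| | $1/2<a\le1$ | none | $\mathbf{2a/3}$ |
| | $1<a\le3/2$ | $2a-2$ [2] | $\mathbf{2a/3}$ |
| | $a>3/2$ | $\min\{2,2a-2\}$ [2] | the same |
| (R2), objective gap | $0<a\le1/2$ | none | $\mathbf a$ |
| | $1/2<a\le1$ | $2a-1$ [4], [5] | $\mathbf a$ |
| | $a>1$ | $\min\{2,2a-1\}$ [4], [5] | the same |

### A. Related Works

1. **Bounds that accumulate errors.** For gradient errors, Schmidt, Le Roux and Bach [2] prove the rate $k^{-2}(1+\sum_{i\le k}i\varepsilon_i)^2$; see also [3]. This is the tool used in [1]. For gap-type errors, Devolder, Glineur and Nesterov [4] and Villa et al. [5] obtain $k^{-2}(1+\sum_{i\le k}i^2\varepsilon_i^2)$ for closely related schemes. Both bounds tend to infinity when the tolerance is constant.

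2. **Modified methods.** Accumulation can be reduced by weakening the momentum [6], projecting onto a compact set [7], or restarting. Poveda and Li [8] show that small disturbances can destabilize the differential equation [9] associated with Nesterov's method. We leave the iteration unchanged.

3. **Damping in the discrete method.** The discrete iteration dissipates a squared gradient at each step, which that differential equation does not capture [10], [11]. This persists for momentum equal to one [12]. Perturbations of such damped dynamics are studied under summability conditions in [13]. Our upper bounds start from this known dissipation.

4. **Lower bounds.** Oracle lower bounds for affine coupling appear in [14], [15]. Agent-specific nonsmooth terms are known to prevent linear convergence [16]. These results do not address tolerances. Flat power functions, which we use, are standard slow examples for inertial dynamics [17].

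### B. Our Contributions

1. **An exact criterion for convergence.** We characterize the nonincreasing tolerance sequences for which iD2A converges on all instances (Theorems 1 and 3). The threshold $k^{-1/2}$ relies on the structure of (P1). A public $h$ forces $F_\rho$ to have bounded level sets modulo a subspace. For a general smooth convex function, errors of order $1/k$ already prevent convergence (Remark 1).

2. **Optimal exponents.** On bounded level sets, small errors stop accumulating. A sufficiently small constant tolerance $\varepsilon$ leaves an objective error $O(\varepsilon^{2/3})$ under (R1) and $O(\varepsilon)$ under (R2). This gives the new exponents in Table I. Explicit examples show that every exponent in the table is optimal (Theorems 2 and 4).

All rates count outer iterations, and their constants depend on the instance. The lower bounds concern errors permitted by the stopping rules, not those of a particular inner solver.

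Section II fixes the setting. Sections III and IV state the upper and lower bounds, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notations and Convex Analysis

Norms are Euclidean, and $s_+=\max\{s,0\}$. We identify $\mathbb R^2$ with $\mathbb C$ and write $|\cdot|$ for its norm. We use two standard facts. A convex $1$-smooth function satisfies
$$F(v)\le F(v')+\langle\nabla F(v),v-v'\rangle-\tfrac12\|\nabla F(v)-\nabla F(v')\|^2. \tag{1}$$
A nonnegative $1$-smooth function satisfies
$$\|\nabla F\|^2\le2F. \tag{2}$$

### B. Basic Assumptions and the Algorithm

Let $f=\sum_if_i$, $g=\sum_ig_i$, $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $\mathbf C=C\otimes I_p$, where $C$ is the gossip matrix. For $\rho\ge0$ define
$$\mathcal T_{\mathbf y}(\mathbf x,\boldsymbol\lambda)=f(\mathbf x)+g(\mathbf x)+\boldsymbol\lambda^\top\mathbf A\mathbf x-\frac1n\sum_ih^*(\lambda_i)-\frac\rho2\boldsymbol\lambda^\top\mathbf C\boldsymbol\lambda-\langle\mathbf y,\sqrt{\mathbf C}\boldsymbol\lambda\rangle,$$
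$$\mathcal L(\boldsymbol\lambda,\mathbf y)=-\min_{\mathbf x}\mathcal T_{\mathbf y}(\mathbf x,\boldsymbol\lambda)=H(\boldsymbol\lambda)+\langle\mathbf y,\sqrt{\mathbf C}\boldsymbol\lambda\rangle,\qquad F_\rho(\mathbf y)=-\inf_{\boldsymbol\lambda}\mathcal L(\boldsymbol\lambda,\mathbf y),$$
where $H=\mathcal L(\cdot,0)$. We keep the hypotheses of [1, Theorem 1] throughout.

**Assumption 1.**

1. Each $f_i$ is smooth and $\mu_f$-strongly convex, with $\mu_f>0$.
2. The functions $g_i$ and $h$ are closed proper convex, and Slater's condition holds.
3. $C$ is symmetric positive semidefinite, with null space spanned by $\mathbf 1$.
4. $F_\rho$ is $L$-smooth. This holds with $L=1/\rho$ whenever $\rho>0$.

We use the following facts from [1, Lemmas 5, 7 and 8]. The function $F_\rho$ has a minimizer $\mathbf y^*$. Each $\mathcal T_{\mathbf y}$ has a saddle point $(\mathbf x(\mathbf y),\boldsymbol\lambda(\mathbf y))$, and $\nabla F_\rho(\mathbf y)=-\sqrt{\mathbf C}\boldsymbol\lambda(\mathbf y)$. The point $\mathbf x^*=\mathbf x(\mathbf y^*)$ solves (P1).

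In the form analyzed in [1], iD2A starts from $\mathbf y^0=\mathbf v^0=0$. At step $k$ it obtains an approximate saddle point $(\mathbf x^{k+1},\boldsymbol\lambda^{k+1})$ of $\mathcal T_{\mathbf v^k}$ and sets
$$\mathbf y^{k+1}=\mathbf v^k+\tfrac1L\sqrt{\mathbf C}\boldsymbol\lambda^{k+1},\qquad \mathbf v^{k+1}=\mathbf y^{k+1}+\beta_k(\mathbf y^{k+1}-\mathbf y^k).$$
Unless stated otherwise, $\beta_k=k/(k+3)$. MiD2A only replaces $C$ by another matrix satisfying item 3, so our upper bounds cover it as well.

### C. Stopping Rules

Let $(\varepsilon_k)_{k\ge1}$ be positive and nonincreasing. We always require $\|\mathbf x^{k+1}-\mathbf x(\mathbf v^k)\|^2\le e_{\mathbf x,k+1}$, together with one of
$$\|\sqrt{\mathbf C}\boldsymbol\lambda^{k+1}-\sqrt{\mathbf C}\boldsymbol\lambda(\mathbf v^k)\|\le\varepsilon_{k+1}, \tag{R1}$$
$$\mathcal L(\boldsymbol\lambda^{k+1},\mathbf v^k)-\min_{\boldsymbol\lambda}\mathcal L(\boldsymbol\lambda,\mathbf v^k)\le\varepsilon_{k+1}^2/(2L). \tag{R2}$$
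Rule (R1) is the one in [1], and (R2) implies it (Appendix B). To treat them together, put $(\sigma,\nu)=(1,2/3)$ under (R1) and $(\sigma,\nu)=(0,1)$ under (R2).

## III. Convergence Analysis: Upper Bounds

### A. Two Properties of the Dual² Objective

The first property holds because all agents have the same dual domain, $\operatorname{dom}h^*$.

**Lemma 1.** There is a subspace $\mathcal U$ such that $\sqrt{\mathbf C}\operatorname{dom}H\subseteq\mathcal U$, the value $F_\rho(\mathbf y)$ depends only on the projection of $\mathbf y$ onto $\mathcal U$, and $F_\rho$ has bounded level sets in $\mathcal U$.

The second is a primal recovery bound of the kind used in [18]. Write $\Delta_k=F_\rho(\mathbf v^k)-F_\rho(\mathbf y^*)$.

**Lemma 2.** $\|\mathbf x^{k+1}-\mathbf x^*\|^2\le4\Delta_k/\mu_f+2e_{\mathbf x,k+1}$.

*Proof.* See Appendix A for both lemmas.

If $\mathcal U=\{0\}$, then $\Delta_k=0$ for all $k$. Otherwise, project the iterates onto $\mathcal U$ and move a minimizer to the origin. Put $F=(F_\rho-\min F_\rho)/L$, and rename $\varepsilon_k/L$ as $\varepsilon_k$. Then $F$ is convex and $1$-smooth, has bounded level sets, and satisfies $\min F=F(0)=0$. The iteration becomes
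$$y^{k+1}=v^k-\xi_k,\qquad v^{k+1}=y^{k+1}+\beta_ku_k,\qquad u_k=y^{k+1}-y^k. \tag{3}$$
The gradient error $e_k=\nabla F(v^k)-\xi_k$ has norm at most $\varepsilon_{k+1}$. Under (R2), the function $-\mathcal L(\boldsymbol\lambda^{k+1},\cdot)$ also provides an affine minorant of $F$ with slope $\xi_k$ that is within $\varepsilon_{k+1}^2/2$ of $F$ at $v^k$.

**Remark 1.** Bounded level sets are essential. Take $F(y)=y_+^2/2$ on $\mathbb R$, and prescribe $y^0=0$ and
$$y^k=-(k-N)^2(2N-k)/N^2\qquad(N\le k\le2N,\quad N=1,2,4,\dots).$$
For $N<k<2N$ we have $v^k=y^{k+1}+O(1/k)$ and $y^{k+1}\le0$, so $e_k=O(1/k)$. For $k=2N$ we have $v^k\ge0$, so $e_k=y^{k+1}=O(1/k)$. Nevertheless $F(v^{2N})\to1/2$.

### B. Energy Dissipation

Define
$$\tilde F=F-\tfrac14\|\nabla F\|^2,\qquad \mathcal E_k=\tilde F(v^k)+\tfrac12\|u_k\|^2 .$$
By (2), $F/2\le\tilde F\le F$. Hence $\Delta_k\le2L\mathcal E_k$.

**Lemma 3.** For arbitrary $\beta_k\in[0,1]$,
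$$\mathcal E_{k+1}\le\mathcal E_k-D_k+5\varepsilon_{k+1}^2+\sigma\varepsilon_{k+1}\|u_k\|, \tag{4}$$
where $D_k=\frac14\|\nabla F(v^k)\|^2+\frac12(1-\beta_k^2)\|u_k\|^2$. For $\beta_k=k/(k+3)$,
$$\mathcal E_k=O(B_k/k^2),\qquad B_k=\begin{cases}\big(1+\sum_{i\le k}i\varepsilon_i\big)^2&\text{under (R1)},\\ 1+\sum_{i\le k}i^2\varepsilon_i^2&\text{under (R2)}.\end{cases} \tag{5}$$

*Proof.* See Appendix B.

The bounds (5) are those of [2], [4], [5], adapted to $\mathcal E_k$. The improvement comes from $D_k$. A fast trajectory confined to a ball must turn or slow down, and either action dissipates energy.

**Lemma 4.** Let $\beta_k\in[0,1]$, $E>0$ and $\mathcal E_{k_0}\le E$. Suppose that $\{F\le4E\}$ lies in the ball of radius $R$ about the origin, and that some $\varepsilon\ge\varepsilon_{k_0+1}$ satisfies
$$5\varepsilon^2+2\sigma\varepsilon\sqrt E\le2^{-20}E^2/R^2. \tag{6}$$
Then there is an integer $1\le T\le2^{19}R^2/E$ such that $\mathcal E_{k_0+T}\le E/2$, and $\mathcal E_k\le2E$ for $k_0\le k\le k_0+T$.

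**Lemma 5.** Let $\beta_k\in[0,1]$. There are $c_0,K_0>0$, depending only on the radius of $\{F\le4\}$, with the following property. If $\varepsilon_{k_0+1}(1+\sigma\sqrt{\mathcal E_{k_0}})\le c_0$ for some $k_0$, then
$$\mathcal E_k\le K_0\big(1/k+\varepsilon_{\lceil k/2\rceil}^{\nu}\big)\qquad\text{for all large }k .$$

*Proof.* See Appendix C for both lemmas.

### C. Convergence and Rates

**Theorem 1.** There are $\bar\varepsilon,K>0$, depending only on the instance, $C$, $\rho$ and $L$, such that
$$\Delta_k\le K\big(1/k+\varepsilon_{\lceil k/2\rceil}^{\nu}\big)\qquad\text{for all large }k \tag{7}$$
in each of the following cases:

1. either rule holds, $\varepsilon_1\le\bar\varepsilon$, and $\beta_k\in[0,1]$ is arbitrary;
2. (R2) holds, $\varepsilon_k\to0$, and $\beta_k\in[0,1]$ is arbitrary;
3. (R1) holds, $\beta_k=k/(k+3)$, and
$$\liminf_{k\to\infty}\frac{\varepsilon_k}{k}\sum_{i\le k}i\varepsilon_i=0. \tag{8}$$

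In cases 2 and 3, $\mathbf x^k\to\mathbf x^*$ whenever $e_{\mathbf x,k}\to0$.

Every tolerance sequence with $\varepsilon_k=o(k^{-1/2})$ satisfies (8). For power laws, define
$$r(a)=\begin{cases}\min\{2,\max\{2a-2,\ 2a/3\}\},& a>1/2,\ \text{under (R1)},\\ \min\{2,\max\{2a-1,\ a\}\},& a>0,\ \text{under (R2)}.\end{cases} \tag{9}$$

**Theorem 2.** Let $a$ be as in (9), $\varepsilon_k=O(k^{-a})$ and $e_{\mathbf x,k}=O(k^{-r(a)})$. Then $\Delta_k$ and $\|\mathbf x^k-\mathbf x^*\|^2$ are $O(k^{-r(a)})$, with two exceptions. The bound has an extra factor $\log^2k$ at $a=2$ under (R1), and an extra factor $\log k$ at $a=3/2$ under (R2).

*Proof.* See Appendix D for both theorems.

## IV. Convergence Analysis: Lower Bounds

### A. A Family of Two-Agent Instances

Let $\psi:\mathbb R^2\times\mathbb R\to[0,\infty)$ be convex and even in its first argument, with $\psi(0,0)=0$. Take $n=2$, $p=3$ and
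$$f_i=\tfrac12\|\cdot\|^2,\quad g_i=0,\quad A_i=I_3,\quad h^*=\|\cdot\|^2+2\psi^*,\quad C=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{10}$$
Then $h$ is smooth and $h\ge0=h(0)$, so $\mathbf x^*=0$. The condition numbers $\kappa_f,\kappa_{\mathbf A},\kappa_{pd},\kappa_C$ of [1] all equal one.

Throughout this section, fix any $\rho\ge0$ and $L\ge1/(2+\rho)$. This includes the values of $L$ prescribed in [1, Lemma 9].

**Lemma 6.** Instance (10) satisfies Assumption 1. For $v\in\mathbb R^2$ there is a unique pair $(\ell,\tau)$ with
$$(\ell,\tau)\in\partial\psi(w,-2\tau),\qquad w=v-(2+\rho)\ell. \tag{11}$$
At $\mathbf v=((v,0),(-v,0))$ we have $\boldsymbol\lambda(\mathbf v)=-\mathbf x(\mathbf v)=((-\ell,\tau),(\ell,\tau))$. The function $F(v)=F_\rho(\mathbf v)/(2L)$ has gradient $\ell/L$.

If the solver returns multipliers of the form $((-L\xi_k,\tau_k),(L\xi_k,\tau_k))$, then iD2A reduces to (3) in $\mathbb R^2$. The left side of (R1) is then $\sqrt2L|e_k|$.

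*Proof.* See Appendix E.

We may therefore prescribe any planar sequence with $y^0=0$ and compute the errors that produce it. For $k\ge1$ they are
$$e_k=y^{k+1}-2y^k+y^{k-1}+\frac3{k+2}(y^k-y^{k-1})+\nabla F(v^k). \tag{12}$$

### B. Necessity of the Criterion

**Theorem 3.** Suppose that a positive nonincreasing sequence $(\varepsilon_k)$ violates (8). Then there are an instance (10), with $h$ a Huber loss, and a run of iD2A satisfying (R1) with $e_{\mathbf x,k}=0$, such that $\|\mathbf x^k-\mathbf x^*\|$ is eventually a positive constant.

If $\varepsilon_k\ge ck^{-1/2}$ for some $c>0$, all returned multipliers can also be chosen in $\operatorname{dom}H$, which (R1) itself does not require.

*Proof.* See Appendix F.

### C. Optimality of the Exponents

**Theorem 4.** Fix either rule, an exponent $a$ as in (9), and $\eta\in(0,1)$. There are an instance (10) and a run obeying the rule, with $\varepsilon_k=O(k^{-a})$ and $e_{\mathbf x,k}=0$, such that
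$$\limsup_{k\to\infty}k^{r(a)+\eta}\|\mathbf x^k-\mathbf x^*\|^2=\infty .$$
For $3/2<a\le2$ under (R1), and for $1<a\le3/2$ under (R2), one can achieve $\|\mathbf x^k-\mathbf x^*\|^2=\Omega(k^{-r(a)})$. For larger $a$, only the first two subproblems need to be solved inexactly.

*Proof.* See Appendix G.

**Remark 2.** The instances (10) have strongly convex $h^*$, $g_i=0$ and invertible $A_i$. By the last assertion of Theorem 4, these properties and geometric tolerances do not make iD2A with momentum $k/(k+3)$ converge linearly. The hypothesis of [1, Theorem 2] that fails here is smoothness of $h^*$.

## V. Conclusions

For primal convergence, the tolerance $O(k^{-2-\delta})$ of [1] can be relaxed to condition (8), and no further among nonincreasing sequences. With a stopping rule based on the objective gap, any vanishing tolerance is enough. Under both rules, (9) gives the optimal worst-case exponent. It remains open whether specific warm-started inner solvers produce errors that allow better rates.

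## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Since $f+g$ is strongly convex, its conjugate is finite. Hence $\operatorname{dom}H=(\operatorname{dom}h^*)^n$. Choose $\bar\lambda\in\operatorname{ri}\operatorname{dom}h^*$, let $V$ be the subspace parallel to the affine hull of $\operatorname{dom}h^*$, and put $\mathcal U=\sqrt{\mathbf C}V^n$. For $\boldsymbol\lambda\in\operatorname{dom}H$,
$$\sqrt{\mathbf C}\boldsymbol\lambda=\sqrt{\mathbf C}(\boldsymbol\lambda-\mathbf 1\otimes\bar\lambda)\in\mathcal U .$$
This proves the first two assertions.

The convex function $H$ is bounded above, by $B$ say, on a neighborhood of $\mathbf 1\otimes\bar\lambda$ in $\mathbf 1\otimes\bar\lambda+V^n$. The image of that neighborhood under $\sqrt{\mathbf C}$ contains a ball of some radius $\gamma>0$ about the origin of $\mathcal U$. Thus $F_\rho(\mathbf y)\ge\gamma\|\mathbf y\|-B$ on $\mathcal U$. ∎

*Lemma 2.* Let $\boldsymbol\lambda^*=\boldsymbol\lambda(\mathbf y^*)$. Since $\sqrt{\mathbf C}\boldsymbol\lambda^*=0$, the function $\mathcal T_{\mathbf v}(\cdot,\boldsymbol\lambda^*)$ does not depend on $\mathbf v$. It is $\mu_f$-strongly convex, with minimizer $\mathbf x^*$ and minimum $F_\rho(\mathbf y^*)$. The saddle inequality gives
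$$F_\rho(\mathbf v)=\mathcal T_{\mathbf v}(\mathbf x(\mathbf v),\boldsymbol\lambda(\mathbf v))\ge\mathcal T_{\mathbf v}(\mathbf x(\mathbf v),\boldsymbol\lambda^*)\ge F_\rho(\mathbf y^*)+\tfrac{\mu_f}2\|\mathbf x(\mathbf v)-\mathbf x^*\|^2 .$$
Take $\mathbf v=\mathbf v^k$ and use $\|\mathbf x^{k+1}-\mathbf x^*\|^2\le2\|\mathbf x(\mathbf v^k)-\mathbf x^*\|^2+2e_{\mathbf x,k+1}$. ∎

## Appendix B: Proof of Lemma 3

Suppose that $F$ has an affine minorant with slope $\xi$ that is within $\varepsilon^2/2$ of $F$ at $v$. Applying (2) to their difference at any point $v'$ gives
$$F(v)\le F(v')+\tfrac12\varepsilon^2+\langle\xi,v-v'\rangle-\tfrac12\|\xi-\nabla F(v')\|^2. \tag{13}$$
With $v'=v$, this shows that (R2) implies (R1).

*A two-point inequality.* Let $(v,\xi)$ and $(v',\xi')$ obey the chosen rule with tolerance $\varepsilon$, and let $e,e'$ be their gradient errors. Put $m=v-v'+\xi'$ and
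$$Q=F(v)-\langle\xi,m\rangle+\tfrac12\|\xi\|^2-F(v')+\tfrac12\|\nabla F(v')\|^2 .$$
Substitute $v-v'=m-\nabla F(v')+e'$ into (1) and (13), respectively. This yields
$$Q\le\langle e,m\rangle+\langle\nabla F(v),e'-e\rangle+\tfrac12\|e\|^2\quad\text{under (R1)},$$
$$Q\le\tfrac12\varepsilon^2+\langle\xi,e'\rangle\quad\text{under (R2)}.$$
In both cases Young's inequality gives $Q\le\frac14\|\nabla F(v)\|^2+5\varepsilon^2+\sigma\langle e,m\rangle$. Equivalently,
$$\tilde F(v)-\langle\xi,m\rangle+\tfrac12\|\xi\|^2\le\tilde F(v')-\tfrac14\|\nabla F(v')\|^2+5\varepsilon^2+\sigma\langle e,m\rangle. \tag{14}$$

*Proof of (4).* Take $v=v^{k+1}$ and $v'=v^k$. Then $m=\beta_ku_k$ and $m-\xi_{k+1}=u_{k+1}$. Add $\frac12\|m\|^2$ to both sides of (14).

*Proof of (5).* Let $t_k=(k+2)/2$ and $\zeta^k=y^k+t_k(v^k-y^k)$. From (3),
$$\zeta^{k+1}=y^k+t_ku_k=\zeta^k-t_k\xi_k .$$
For $k\ge1$, apply (14) twice at $v=v^k$. Use $(v',\xi')=(v^{k-1},\xi_{k-1})$ with weight $t_k(t_k-1)$, and $(v',\xi')=(0,0)$ with weight $t_k$. The weighted sum of the two vectors $m$ is $t_k\zeta^k$.

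Since $t_k(t_k-1)\le t_{k-1}^2$, the quantity $\mathcal V_k=t_k^2\tilde F(v^k)+\frac12\|\zeta^{k+1}\|^2$ satisfies
$$\mathcal V_k\le\mathcal V_{k-1}+5t_k^2\varepsilon_k^2+\sigma t_k\varepsilon_k\sqrt{2\mathcal V_{k-1}} .$$
For $\sigma=0$, sum directly. For $\sigma=1$, sum the consequence $\sqrt{\mathcal V_k}\le\sqrt{\mathcal V_{k-1}}+\sqrt5\,t_k\varepsilon_k$. In both cases $\mathcal V_k=O(B_k)$.

Finally, $y^k$ is a convex combination of $\zeta^0,\dots,\zeta^k$, and $u_k=(\zeta^{k+1}-y^k)/t_k$. Thus $\|u_k\|^2=O(B_k/k^2)$, and (5) follows. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Lemma 4.* Since $F(y)\le\|y\|^2/2$, we have $R\ge\sqrt{8E}$. Put $M=\lceil16R/\sqrt E\rceil$, so that $M\le17R/\sqrt E$. Let $P$ be the left side of (6). Then
$$P\le2^{-11}E/M^2,\qquad M\varepsilon\le\sqrt E/100 .$$
Consider a window $W=\{j_0,\dots,j_0+M-1\}$ with $j_0\ge k_0$ and $\mathcal E_{j_0}\le E$. While $\mathcal E_k\le2E$, we have $\|u_k\|\le2\sqrt E$, so (4) gives $\mathcal E_{k+1}\le\mathcal E_k-D_k+P$. By induction, $\mathcal E_k\le2E$ and $\|v^k\|\le R$ for $j_0\le k\le j_0+M$. We claim that
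$$\mathcal E_{j_0+M}\le\max\Big\{\mathcal E_{j_0}-\frac{E}{2048M},\ \frac E2\Big\}. \tag{15}$$
This is immediate if $\sum_WD_k\ge E/(1024M)$.

Otherwise, Cauchy–Schwarz and $(1-\beta_k)^2\le1-\beta_k^2$ give
$$\sum_W\|\nabla F(v^k)\|\le\frac{\sqrt E}{16},\qquad\sum_W(1-\beta_k)\|u_k\|\le\frac{\sqrt E}{16}.$$
Consequently $\sum_W\big(\|\xi_k\|+(1-\beta_k)\|u_k\|\big)\le\sqrt E/7$. By (3),
$$u_{k+1}-u_k=-(1-\beta_k)u_k-\xi_{k+1},\qquad v^{k+1}-v^k=u_k-(1-\beta_k)u_k-\xi_k .$$
The first identity gives $\|u_j-u_k\|\le\sqrt E/7$ for $j,k\in W$. Summing the second over $W$ then gives, for every $j\in W$,
$$\|u_j\|\le\frac{2R}M+\frac{\sqrt E}{7M}+\frac{\sqrt E}7\le\frac{\sqrt E}2 .$$
Choose $j\in W$ with $\|\nabla F(v^j)\|\le\sqrt E/(16M)$. By convexity, $F(v^j)\le R\|\nabla F(v^j)\|\le E/256$. Therefore
$$\mathcal E_{j_0+M}\le\mathcal E_j+MP\le E/256+E/8+MP\le E/2,$$
which proves (15).

Apply (15) to $1024M$ consecutive windows. This proves the lemma with $T=1024M^2\le2^{19}R^2/E$. ∎

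*Lemma 5.* Let $\{F\le4\}$ lie in the ball of radius $R_0$. By convexity we may take $R=R_0\max\{1,E\}$ in Lemma 4. Condition (6) becomes
$$5\varepsilon^2+2\sigma\varepsilon\sqrt E\le2^{-20}R_0^{-2}\min\{1,E^2\}. \tag{16}$$
Choose $K_1\ge2^{23}R_0^2$ so large that (16) holds whenever $K_1\varepsilon^\nu\le E\le1$. Next choose $c_0$ so small that $K_1c_0^\nu\le1/2$, and that the hypothesis of the lemma implies (16) for all $\varepsilon\le\varepsilon_{k_0+1}$ and $1\le E\le\max\{2,\mathcal E_{k_0}\}$. Both choices depend only on $R_0$.

Apply Lemma 4 repeatedly from time $k_0$. Start with $E=\max\{1,\mathcal E_{k_0}\}$, and replace $E$ by $\max\{1,E/2\}$ after each application. This shows that $\mathcal E_k\le2$ for all large $k$.

Now fix a large $k$, and put $\varepsilon=\varepsilon_{\lceil k/2\rceil}$ and $E_*=K_1(1/k+\varepsilon^\nu)\le1$. Repeat the procedure from time $\lceil k/2\rceil$, starting with $E=2$ and replacing $E$ by $\max\{E_*,E/2\}$. The level $E_*$ is reached within $2^{21}R_0^2/E_*\le k/4$ steps. From then on the energy is at most $2E_*$. Take $K_0=2K_1$. ∎

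## Appendix D: Proofs of Theorems 1 and 2

*Theorem 1.* We check the hypothesis of Lemma 5.

In case 1, $\mathcal E_0$ is bounded uniformly over $\varepsilon_1\le1$, so $k_0=0$ works when $\bar\varepsilon$ is small. In case 2, $\sigma=0$ and any large $k_0$ works.

In case 3, the expression in (8) is at least $k\varepsilon_k^2/2$, so $\varepsilon_k\to0$. By (5),
$$\varepsilon_{k+1}\big(1+\sqrt{\mathcal E_k}\big)=O\Big(\varepsilon_k+\frac{\varepsilon_k}k\sum_{i\le k}i\varepsilon_i\Big),$$
which tends to zero along a subsequence.

Lemma 5 and $\Delta_k\le2L\mathcal E_k$ now give (7). Lemma 2 gives primal convergence. ∎

*Theorem 2.* We may enlarge $\varepsilon_k$ to a constant multiple of $k^{-a}$. Under (R1), use (7) for $1/2<a\le3/2$ and (5) for $a>3/2$. Under (R2), use (7) for $a\le1$ and (5) for $a>1$. The logarithms come from the harmonic sums in (5). Lemma 2 transfers the bounds to $\mathbf x^k$. ∎

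## Appendix E: Proof of Lemma 6

Here $\mathbf C$ is an orthogonal projection, so $\sqrt{\mathbf C}=\mathbf C$, and
$$H(\boldsymbol\lambda)=\sum_{i=1}^2\big(\|\lambda_i\|^2+\psi^*(\lambda_i)\big)+\frac\rho4\|\lambda_1-\lambda_2\|^2 .$$
For $\boldsymbol\delta=\boldsymbol\lambda(\mathbf y)-\boldsymbol\lambda(\mathbf y')$, monotonicity of $\partial\psi^*$ gives
$$-\langle\mathbf C\boldsymbol\delta,\mathbf y-\mathbf y'\rangle\ge2\|\boldsymbol\delta\|^2+\rho\|\mathbf C\boldsymbol\delta\|^2\ge(2+\rho)\|\mathbf C\boldsymbol\delta\|^2 .$$
So $F_\rho$ is $1/(2+\rho)$-smooth. The other parts of Assumption 1 are immediate.

The strongly convex function $\mathcal L(\cdot,\mathbf v)$ is unchanged if we exchange the agents and negate their first two coordinates. Its minimizer therefore has the form $((-\ell,\tau),(\ell,\tau))$. On such points,
$$\tfrac12\mathcal L=\tfrac{2+\rho}2|\ell|^2+\tau^2+\psi^*(\ell,\tau)-\langle v,\ell\rangle .$$
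The optimality condition for this function is (11). Minimizing $\mathcal T_{\mathbf v}$ in $\mathbf x$ gives $\mathbf x=-\boldsymbol\lambda$. The remaining assertions follow from $\mathbf C((-\ell,\tau),(\ell,\tau))=((-\ell,0),(\ell,0))$. ∎

## Appendix F: Proof of Theorem 3

*Reduction by scaling.* Take $\psi(w,s)=\delta|w|$ with $\delta>0$. Then $h$ is a Huber loss in the first two coordinates, and (11) gives
$$\tau=0,\qquad\ell=\frac{\delta v}{\max\{|v|,(2+\rho)\delta\}} .$$
Measure $y^k,v^k,\xi_k,e_k$ in units of $\delta/L$. In these units the gradient is $v/\max\{|v|,(2+\rho)L\}$, independently of $\delta$.

It suffices to find a sequence in these units with $|v^k|\to\infty$ and $e_k=O(\varepsilon_{k+1})$. Since all tolerances are positive, a small enough $\delta$ then makes (R1) hold at every step. Moreover, $\|\mathbf x(\mathbf v^k)\|=\sqrt2\,\delta$ for all large $k$.

*The speed of the spiral.* Since (8) fails, there is $c_1>0$ with $\varepsilon_k\sum_{i\le k}i\varepsilon_i\ge c_1k$ for all $k$. For $t>0$ define
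$$\varepsilon(t)=\varepsilon_{\lceil t\rceil},\qquad\alpha(t)=\frac1t\int_{2t}^{3t}\varepsilon(u)\,du,\qquad s(t)=\frac1t\int_0^tu\,\alpha(u)\,du .$$
Then $\varepsilon(3t)\le\alpha(t)\le\varepsilon(2t)$, and $|\dot\alpha|\le3\varepsilon(2t)/t$ almost everywhere. Also $s=O(t)$ and $\dot s=\alpha-s/t=O(1)$. Furthermore,
$$s(k)\ge\frac1{9k}\int_0^{3k}u\,\varepsilon(u)\,du\ge\frac1{18k}\sum_{i\le k+1}i\varepsilon_i\ge\max\Big\{\frac{c_1}{18\varepsilon_{k+1}},\ \frac{k\varepsilon_{k+1}}{36}\Big\}.$$
Hence $1/s(k)=O(\varepsilon_{k+1})$. Multiplying the two lower bounds shows that $s(k)\to\infty$.

*The spiral.* For $t\ge1$ put $y(t)=s^2e^{\mathrm i\theta}$ with $\dot\theta=1/s$, and let $y^k=y(k)$ for $k\ge1$. We have $\dot y=(2s\dot s+\mathrm is)e^{\mathrm i\theta}=O(s)$. Differentiating again and using $\dot s+s/t=\alpha$ gives, almost everywhere,
$$\ddot y+\frac3t\dot y+e^{\mathrm i\theta}=\big(2\alpha^2+2s\dot\alpha+3\mathrm i\alpha\big)e^{\mathrm i\theta}=O(\varepsilon(2t)). \tag{17}$$
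In particular $\ddot y=O(1)$. For large $k$ and $|t-k|\le1$, it follows that
$$e^{\mathrm i\theta(t)}=e^{\mathrm i\theta(k)}+O(1/s(k)),\qquad\frac3t\dot y(t)=\frac3{k+2}(y^k-y^{k-1})+O(1/k).$$
Also $v^k=y^k+O(s(k))$. Thus $|v^k|\to\infty$, and the gradient at $v^k$ is $e^{\mathrm i\theta(k)}+O(1/s(k))$.

The second difference in (12) equals $\int_{-1}^1(1-|u|)\,\ddot y(k+u)\,du$. Substituting (17) gives
$$e_k=O\big(\varepsilon_{k+1}+1/s(k)+1/k\big)=O(\varepsilon_{k+1}),$$
where we used $s(k)=O(k)$. This proves the first assertion.

*Multipliers in the domain.* In our units, $\boldsymbol\lambda^{k+1}\in\operatorname{dom}H$ means $\tau_k=0$ and $|\xi_k|\le1$. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For a positive integer $N$, use instead
$$y(t)=\chi(t/N^2)\,t\,e^{\mathrm i\theta},\qquad\dot\theta=t^{-1/2}-N/t .$$
For $t\ge N^2$ and $1\le j\le3$, the $j$th derivative of the amplitude is $O(t^{1-j})$, and that of $\theta$ is $O(t^{1/2-j})$. Both bounds are uniform in $N$. So $\ddot y+\dot\theta^2y$, $y^{(3)}$ and $\dot y/t$ are all $O(t^{-1/2})$.

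Therefore $\xi_k=0$ for $k<N^2$, while for $k\ge N^2$,
$$\xi_k=v^k-y^{k+1}=\chi(k/N^2)\big(1-N/\sqrt k\big)^2e^{\mathrm i\theta(k)}+O(k^{-1/2}),$$
again uniformly in $N$. For large $N$ this gives $|\xi_k|\le1$ for all $k$.

Fix such an $N$. Then $v^k=y^k+O(\sqrt k)$, so $|v^k|\to\infty$ and the gradient at $v^k$ is $e^{\mathrm i\theta(k)}+O(k^{-1/2})$. Hence $e_k=O(k^{-1/2})$, as required. ∎

## Appendix G: Proof of Theorem 4

*The instance.* For $q>2$ take $\psi(w,s)=\frac14(s+|w|^{q/2})_+^2$. Solving (11) gives
$$\tau=\tfrac14|w|^{q/2},\qquad\ell=\tfrac q8|w|^{q-2}w,\qquad v=w+(2+\rho)\ell .$$
Consequently
$$\|\mathbf x(\mathbf v)\|^2\ge2\tau^2=|w|^q/8. \tag{18}$$
The map $\nabla F$ is a bijection of $\mathbb R^2$, and $\nabla F(v)=\Lambda(v)v$ with $0\le\Lambda(v)<1$. Put $\gamma=q/(8L)$. As $v\to0$, the formulas above give
$$|w|\sim|v|,\qquad\Lambda(v)=\gamma|v|^{q-2}\big(1+O(|v|^{q-2})\big). \tag{19}$$
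Differentiating them shows that both eigenvalues of $\nabla^2F(v)$ are $\Theta(|v|^{q-2})$.

For a prescribed trajectory, define $\tilde v^k$ by $\nabla F(\tilde v^k)=\xi_k$. Let the solver return the exact multiplier for $\tilde v^k$ and the exact primal point for $v^k$. The left side of (R2) is then finite, and equals
$$2L\big[F(v^k)-F(\tilde v^k)-\langle\xi_k,v^k-\tilde v^k\rangle\big]\le2L\,|e_k|\,|v^k-\tilde v^k|. \tag{20}$$
Any finite number of initial steps can thus be absorbed in the constant of $\varepsilon_k=O(k^{-a})$.

*Inward spirals.* Let $0<b\le1/2$, $c>0$ and $q=2+2b/c$. Put
$$y(t)=t^{-c}e^{\mathrm i\theta},\qquad\dot\theta=\sqrt\gamma\,t^{-b},\qquad y^k=y(k)\quad(k\ge1).$$
Then $y^{(j)}=O(t^{-c-jb})$ for $j\le3$, and $\ddot y=-\gamma t^{-2b}y+O(t^{-c-b-1})$. We have $v^k=y^k+O(k^{-c-b})$ and $|y^k|^{q-2}=k^{-2b}$. So (19) and the Hessian estimate give
$$\nabla F(v^k)=\gamma k^{-2b}y^k+O(k^{-c-3b}).$$
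The second difference in (12) is $\ddot y(k)+O(k^{-c-3b})$. Since $3b\le1+b$, we obtain $e_k=O(k^{-c-3b})$. Thus (R1) holds with tolerance $O(k^{-c-3b})$.

For large $k$, the function $F$ is $\Omega(k^{-2b})$-strongly convex on the disc of radius $|v^k|/2$ about $v^k$. Monotonicity along the segment from $v^k$ to $\tilde v^k$ gives
$$|e_k|=\Omega\big(k^{-2b}\min\{|v^k-\tilde v^k|,\ |v^k|/2\}\big).$$
Since $k^{2b}|e_k|=O(k^{-c-b})=o(|v^k|)$, it follows that $|v^k-\tilde v^k|=O(k^{-c-b})$. By (20), rule (R2) holds with tolerance $O(k^{-c-2b})$.

By (18) and (19), $\|\mathbf x^k-\mathbf x^*\|^2=\Omega(k^{-2b-2c})$. The following choices prove the theorem in the listed ranges.

| Rule | Range | $b$ | $c$ | $2b+2c$ |
|---|---|---|---|---|
| (R1) | $1/2<a\le3/2$ | $a/3$ | $\eta/4$ | $r(a)+\eta/2$ |
| (R1) | $3/2<a\le2$ | $1/2$ | $a-3/2$ | $r(a)$ |
| (R2) | $0<a\le1$ | $a/2$ | $\eta/4$ | $r(a)+\eta/2$ |
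| (R2) | $1<a\le3/2$ | $1/2$ | $a-1$ | $r(a)$ |

*The remaining range, where $r(a)=2$.* Take $q=12/\eta$. Prescribe linearly independent $y^1,y^2$, and solve every later subproblem exactly. Put
$$\pi_k=k(k+1)(k+2),\qquad J_k=\det(y^k,u_k),\qquad\Lambda_k=\Lambda(v^k).$$
For $k\ge2$ we have $\beta_{k-1}=\pi_{k-1}/\pi_k$ and $y^{k+1}=(1-\Lambda_k)v^k$. Hence
$$\pi_ku_k=\pi_{k-1}u_{k-1}-\pi_k\nabla F(v^k),\qquad\pi_kJ_k=(1-\Lambda_k)\,\pi_{k-1}J_{k-1}. \tag{21}$$

Suppose that $\|\mathbf x^k\|^2=O(k^{-2-\eta})$. By (18) and (19), $v^k\to0$ and $\Lambda_k=O(k^{-2-\eta/2})$. Since $J_1\ne0$ and each $\Lambda_k<1$, the second identity in (21) shows that $\pi_kJ_k$ has a nonzero limit.

The first identity gives $u_k=O(k^{-1-\eta/2})$. Thus $y^k\to0$, and summing the increments shows that $y^k$ and $v^k$ are $O(k^{-\eta/2})$. It follows that
$$\nabla F(v^k)=O\big(k^{-(q-1)\eta/2}\big)=O(k^{-5}).$$
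By the first identity again, $\pi_ku_k$ is bounded. Then $\pi_kJ_k=\det(y^k,\pi_ku_k)\to0$, a contradiction. ∎
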